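# Shaped Multiple Histogram Modification Is Within a Constant Factor of Optimal for Markov Images with Log-Concave Histograms

Claude

*Autonomous unpublished manuscript*

Given a collection of histograms, multiple histogram modification (MHM) hides data reversibly by expanding a few boundary bins and shifting the bins outside them. In this paper, we compare the best choice of bins with all reversible schemes. The cover is random with a known law, payload and distortion are averages, the distortion is additive, even and convex, and overflow is ignored.

We prove that, for every cover, the Kalker–Willems payload bound is at most the corresponding bound for the histograms obtained by conditioning each pixel on all the others. Suppose that these histograms are log-concave and that the embedded symbols may be shaped, that is, non-uniform. For independent pixels, MHM then attains a fraction ln 2 ≈ 0.693 of the bound at every distortion. This constant is best possible, even for mappings of blocks of any bounded size. For nearest-neighbor Markov images, one checkerboard layer attains the fraction (ln 2)/2 with half the distortion. For convex gradient fields with conditional probabilities at most h, and per-pixel distortion bounded away from zero, two layers attain the fraction ln 2 up to O(h^{3/2}) bits per pixel.

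**Keywords:** Boundary bin selection, reversible data hiding, multiple histogram modification, rate-distortion bound, Markov random fields

## 1. INTRODUCTION

Given a histogram and two boundary bins $\ell<r$, histogram shifting [2] moves the values outside $[\ell,r]$ outward by one and embeds a bit in each occurrence of $\ell$ or $r$. The MHM method of Li et al. [3] uses a separate histogram for each class of pixel contexts. It is usually run on the two layers of a checkerboard [6], and it has a version with several pairs of bins [5].

The choice of bins was studied by Qi et al. [4] and by Jhong and Wu [1], who solve the resulting boundary bin-pair selection problem (BBPS problem) by dynamic programming. These works optimize within the MHM family. They do not tell us how much more a different reversible scheme could embed at the same distortion.

Kalker and Willems [8] determined the optimal rate for independent and identically distributed covers. Codes approaching that rate are given in [9, 10, 11], and they apply an entropy coder to the cover itself. Another line of work maps small blocks of pixels jointly [7]. To our knowledge, no constant-factor guarantee against all reversible schemes was known for histogram shifting. We also know of no earlier upper bound for dependent pixels in terms of their conditional histograms given all other pixels.

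In this paper, we prove both. Let $C(D)$ be the Kalker–Willems bound for the whole $N$-pixel image at distortion $D$. In the model of Section 2, our results are as follows.

1. For every cover, $C(D)$ is bounded by conditional one-pixel problems (Theorem 1). For nearest-neighbor Markov images, problems on $r\times r$ blocks determine it within a factor $(r/(r+1))^2$ (Corollary 1).
2. If the conditional histograms are log-concave, shaped MHM embeds $(\ln2)C(D)$ bits for independent pixels. For nearest-neighbor Markov images it embeds half as much at distortion $D/2$ (Theorem 2). We also give an explicit bound for uniform symbols and $\pm1$ changes.
3. For convex gradient fields with conditional probabilities at most $h$ and $D=\Omega(N)$, two layers with uniform symbols and randomized bins embed $(\ln2)C(D)-O(Nh^{3/2})$ bits (Theorem 3).
4. For independent log-concave pixels with peak probability $h\to0$ and $D=\Omega(N)$, no mapping of blocks of $o(1/h)$ pixels asymptotically exceeds the fraction $\ln2$ (Theorem 4).

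Our proofs regard covers as buyers and marked images as goods. The Kalker–Willems problem then becomes Shmyrev's form [13] of the Eisenberg–Gale market program [12]. Rounding such a program is an idea used in fair division [18]. The cells in Theorem 1 are constructed as in [14], and that theorem is a discrete relative of arguments that apply determinant inequalities to transport maps, such as [17].

## 2. Reversible Embedding Problem

A cover is a random vector $X\in\mathbb Z^N$ whose law $P$ has finite support. Fix an integer $B\ge1$ and an even convex function $\rho$ on $\{-B,\dots,B\}$ with $\rho(0)=0<\rho(1)$, for example $\rho(j)=j^2$. For a vector $\delta$, put $\rho(\delta)=\sum_i\rho(\delta_i)$.

A random vector $Y\in\mathbb Z^N$ is *admissible* if $|Y_i-X_i|\le B$ for all $i$. Its *distortion* is $\mathbb E\rho(Y-X)$. Both parties know $P$ and the scheme, and we do not charge for marked values outside the pixel range. We write $H$ for entropy in nats and $H_2$ for entropy in bits.

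**Definition 1.** A *reversible scheme* consists of a shared key $K$ independent of $X$ and an admissible $Y$ such that $X$ is a function of $(Y,K)$. Its *payload* is $H_2(Y\mid X,K)$.

Appendix A relates the payload to actual message bits.

**Problem.** (Reversible Embedding Problem) Given $P$ and $D>0$, maximize the payload over reversible schemes of distortion at most $D$.

Since $H(Y\mid X,K)=H(Y\mid K)-H(X)$, every such payload is at most the Kalker–Willems bound
$$C(D)=\max\{H_2(Y)-H_2(X): Y\text{ admissible},\ \mathbb E\rho(Y-X)\le D\}.$$
For $\lambda\ge0$, define
$$\Lambda_\lambda(P)=\max_{Y\text{ admissible}}\big(H(Y)-H(X)-\lambda\,\mathbb E\rho(Y-X)\big)\ \ge 0.$$
The function $C$ is concave and non-decreasing, so
$$(\ln2)\,C(D)=\min_{\lambda\ge0}\big(\Lambda_\lambda(P)+\lambda D\big).\tag{1}$$

The *score* of a scheme is its payload minus $\lambda$ times its distortion. Consider a family of schemes that contains the identity and whose distortion–payload pairs form a compact set. Let $V_\lambda$ be its best score. The key can select a random member of the family, and the best payload of such mixtures at distortion at most $D$ is
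$$\inf_{\lambda>0}(V_\lambda+\lambda D).\tag{2}$$
Note that the score counts bits, whereas $\Lambda_\lambda$ counts nats. Thus the inequality $V_\lambda\ge\Lambda_\lambda(P)$ for all $\lambda>0$ gives the fraction $\ln2$.

**Definition 2.** Given $2B$ integers $b_{-B},\dots,b_{B-1}$, called boundary bins, put
$$k_x=-B+\#\{j:b_j<x\}.$$
The *boundary-bin mapping* replaces $x$ by a random element of $x+\{k_x,\dots,k_{x+1}\}$. It is *plain* if this element is uniform, and *shaped* if its distribution may be chosen freely.

These sets are disjoint, so the mapping is reversible. Boundary bins may coincide or lie outside the support. Hence every non-decreasing integer sequence $(k_x)$ in $[-B,B]$ can be realized on the support.

For $B=1$, squared error and bins $\ell<r$, the plain mapping has payload $P(\ell)+P(r)$ and distortion
$$1-\sum_{\ell<x<r}P(x)-\tfrac12\big(P(\ell)+P(r)\big).$$
The sum here is the bounded area maximized in the BBPS problem.

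An *MHM layer* applies boundary-bin mappings independently to the pixels of a set. The mapping of a pixel may depend on its position, the key, and the current values outside the set. Thus each context has its own histogram. Subtracting a prediction only translates a histogram, so we work directly with pixel values.

**Definition 3.** A histogram is *log-concave* if its support is an interval and $P(x)^2\ge P(x-1)P(x+1)$. A cover on a rectangular grid is a *grid field* if its law is a product of non-negative functions of horizontally or vertically adjacent pairs. It is a *convex gradient field* if
$$P(x)\propto\exp\Big(-\sum_{i\sim i'}\psi_{ii'}(x_i-x_{i'})\Big)\quad\text{on }\{1,\dots,m\}^N$$
for convex functions $\psi_{ii'}:\mathbb Z\to\mathbb R$.

Convex gradient fields include the quadratic, total-variation and Huber image models. Their conditional histograms are log-concave.

Put $v(\delta)=e^{-\lambda\rho(\delta)}$ for admissible displacements and $v(\delta)=0$ otherwise. An *allocation* is an array $z(x,y)\ge0$, with $x$ in the support of $P$, such that $\sum_xz(x,y)\le1$ for every $y$. Its utilities are $U_z(x)=\sum_yz(x,y)v(y-x)$. The next lemma is the equivalence of [12] and [13] in our notation.

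**Lemma 1.** $\Lambda_\lambda(P)=\max_z\mathbb E\ln U_z(X)$.

**Proof.** Let $\pi$ be an admissible joint law, and let $Q$ be the law of $Y$. Its objective value is $\mathbb E\ln[P(X)v(Y-X)/Q(Y)]$. With $z(x,y)=\pi(x\mid y)$, this equals
$$\mathbb E\ln\frac{z(X,Y)v(Y-X)}{\pi(Y\mid X)},$$
which is at most $\mathbb E\ln U_z(X)$ by Jensen's inequality.

Conversely, given $z$ with positive utilities, set $\pi(y\mid x)=z(x,y)v(y-x)/U_z(x)$. The objective value is
$$\mathbb E\ln U_z(X)+\mathbb E\ln\frac{\pi(X\mid Y)}{z(X,Y)}.$$
The last term is non-negative because $\sum_xz(x,y)\le1$. □

## 3. A Local Upper Bound for Arbitrary Covers

For a set $S$ of pixels, let $P_S^x$ be the law of $X_S$ given that $X$ agrees with $x$ outside $S$. The following theorem needs neither a Markov property nor log-concavity.

**Theorem 1.** Let $\alpha_S\ge0$ satisfy $\sum_{S\ni i}\alpha_S=1$ for every pixel $i$. For every cover and every $\lambda\ge0$,
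$$\Lambda_\lambda(P)\le\sum_S\alpha_S\,\mathbb E\,\Lambda_\lambda(P_S^X).$$
In particular, $\Lambda_\lambda(P)\le\sum_{i=1}^N\mathbb E\,\Lambda_\lambda(P_i^X)$.

**Proof.** We construct a nearly optimal partition of space into cells and then project the cells. Throughout, $x$ and $x'$ range over the support of $P$. Fix $\varepsilon>0$ and put
$$v^\varepsilon(x,t)=v(\lfloor t\rfloor-x)\,e^{\varepsilon x\cdot t},\qquad t\in\mathbb R^N.$$
This function is a product over coordinates. Choose $J$ with $|x\cdot t|\le J$ whenever it is positive. For positive weights $\beta=(\beta_x)$, define
$$\Phi(\beta)=\int\max_x\beta_xv^\varepsilon(x,t)\,dt-\sum_xP(x)\ln\beta_x .$$
The integral is at least a positive constant times $\max_x\beta_x$, so $\Phi$ has a minimizer $\beta$. Let
$$A(x)=\{t: v^\varepsilon(x,t)>0,\ \ \beta_xv^\varepsilon(x,t)>\beta_{x'}v^\varepsilon(x',t)\text{ for all }x'\ne x\},$$
and put $U^\varepsilon(x)=\int_{A(x)}v^\varepsilon(x,t)\,dt$.

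Inside a unit cube, a tie between two positive terms occurs only on a hyperplane. Hence we may differentiate $\Phi$ under the integral, which gives $\beta_xU^\varepsilon(x)=P(x)$. Every allocation $z$ therefore satisfies
$$\sum_xP(x)\frac{U_z(x)}{U^\varepsilon(x)}=\sum_x\beta_xU_z(x)\le e^{\varepsilon J}\int\max_x\beta_xv^\varepsilon(x,t)\,dt=e^{\varepsilon J}.$$
Let $\mu^x$ be the product measure $v(\lfloor t\rfloor-x)\,dt$. Jensen's inequality and Lemma 1 give
$$\Lambda_\lambda(P)\le2\varepsilon J+\sum_xP(x)\ln\mu^x(A(x)).\tag{3}$$

Now fix $S$. Define $A_S(x)\subseteq\mathbb R^S$ in the same way as $A(x)$, with the same weights $\beta$, but use only the coordinates in $S$ and only those $x'$ that agree with $x$ outside $S$. If $t\in A(x)$, then cancelling the common positive factor from the other coordinates shows that $t_S\in A_S(x)$.

Finner's inequality [15] states that, for a finite product measure $\mu$ and weights as above, $\mu(A)\le\prod_S\mu_S(A_S)^{\alpha_S}$ whenever each projection of $A$ lies in the corresponding $A_S$. Here $\mu_S$ is the product of the factors in $S$. For singletons it only says that $A$ lies in a box. Thus
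$$\ln\mu^x(A(x))\le\sum_S\alpha_S\ln\mu_S^x(A_S(x)).\tag{4}$$

For fixed values outside $S$, the sets $A_S(x)$ are pairwise disjoint. Their volumes in the unit cubes therefore form an allocation for the conditional law, with utilities $\mu_S^x(A_S(x))$. By Lemma 1,
$$\sum_xP(x)\ln\mu_S^x(A_S(x))\le\mathbb E\,\Lambda_\lambda(P_S^X).$$
Combine this with (3) and (4), and let $\varepsilon\to0$. □

For a grid field, this theorem locates $C(D)$ to any relative accuracy. Choose a uniform offset $o\in\{0,\dots,r\}^2$, and freeze the rows congruent to $o_1$ and the columns congruent to $o_2$ modulo $r+1$. Let $Z$ consist of $o$ and the frozen values. Given $Z$, the remaining blocks are independent.

Let $C_r(D)$ be the maximum of $H_2(Y\mid Z)-H_2(X\mid Z)$ at distortion at most $D$, where $Y$ keeps the frozen pixels and modifies the blocks independently given $Z$.

**Corollary 1.** For every grid field, $r\ge1$ and $D>0$,
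$$\Big(\frac r{r+1}\Big)^2C(D)\le C_r(D)\le C(D).$$

**Proof.** The upper bound follows from $H(Y\mid Z)-H(X\mid Z)=H(Y\mid o)-H(X)$.

For the lower bound, let $S$ range over the $r\times r$ squares intersected with the image. Each square occurs for exactly one offset, so the Lagrangian of $(\ln2)C_r$ is $(r+1)^{-2}\sum_S\mathbb E\Lambda_\lambda(P_S^X)$. Each pixel lies in $r^2$ squares. By Theorem 1, this Lagrangian is at least $(r/(r+1))^2\Lambda_\lambda(P)$. Apply (1) and its analogue for $C_r$. □

## 4. Near-Optimality of Boundary Bins

In this section, we round the optimal allocation for one histogram to a boundary-bin mapping. Write $v_j=v(j)$, and for $-B\le j<B$ put
$$a_j=\ln(v_j/v_{j+1})=\lambda\big(\rho(j+1)-\rho(j)\big).$$
These numbers are non-decreasing in $j$. For a log-concave histogram $P$ with support $\{1,\dots,m\}$, the slopes $g(x)=\ln(P(x)/P(x+1))$ are also non-decreasing. For $s,s'\in[-B,B]$ with $s\le s'+1$, define
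$$U(s,s')=\int_s^{s'+1}v(\lfloor t\rfloor)\,dt .$$

**Lemma 2.** If $P$ is log-concave, then
$$\Lambda_\lambda(P)=\max_{-B=s_1\le s_2\le\dots\le s_{m+1}=B}\ \sum_{x=1}^mP(x)\ln U(s_x,s_{x+1}).$$

**Proof.** First replace monotonicity by the weaker conditions $s_x\in[-B,B]$ and $s_x\le s_{x+1}+1$. Giving the interval $[x+s_x,\,x+1+s_{x+1})$ to $x$ defines an allocation. So the relaxed maximum is at most $\Lambda_\lambda(P)$.

Conversely, take an optimal joint law of $(X,Y)$. We may assume that it is monotone, because the quantile coupling minimizes every convex function of $Y-X$ in expectation for fixed marginals. This is the non-crossing property used in [9], and it also preserves admissibility.

Inside each $[y,y+1)$, place intervals of lengths $\pi(x\mid y)$ in increasing order of $x$. The resulting sets $E_x\subseteq[x-B,x+B+1]$ are ordered from left to right. For $1<x\le m$, set $x+s_x=\max\{\sup E_{x-1},\,x-B\}$. Then $E_x\subseteq[x+s_x,\,x+1+s_{x+1}]$ for all $x$. By the proof of Lemma 1, the relaxed maximum equals $\Lambda_\lambda(P)$.

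It remains to show that a relaxed maximizer is monotone. Write $U_x=U(s_x,s_{x+1})>0$, and suppose that $s_p>\dots>s_q$ is a maximal strictly decreasing run. Then $2\le p<q\le m$, and
$$U_{p-1}\ge U(s_p,s_p)>U_p,\qquad U_{q-1}<U(s_q,s_q)\le U_q .$$
Put $j=\lceil s_p\rceil-1$ and $j'=\lfloor s_q\rfloor\le j$. Neither lowering $s_p$ slightly nor raising $s_q$ slightly can improve the objective. Hence
$$\frac{P(p-1)v_{j+1}}{U_{p-1}}\ge\frac{P(p)v_j}{U_p},\qquad \frac{P(q-1)v_{j'+1}}{U_{q-1}}\le\frac{P(q)v_{j'}}{U_q}.$$
It follows that $g(p-1)>a_j\ge a_{j'}>g(q-1)$, contradicting log-concavity. □

The rounding depends on the following inequality, which holds by the narrow margin $\ln2>2/3$.

**Lemma 3.** For $a>0$, $\ \log_2(1+2^{-a})\ge a/(e^a-1)$.

**Proof.** Let $f(a)$ be the difference of the two sides. It tends to zero at $0$ and at $\infty$. Differentiation shows that $f'(a)$ has the sign of
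$$G(a)=2^a(e^{-a}-1+a)-(e^a-1-a).$$
A sum $\sum_ip_i(a)e^{c_ia}$ with distinct real $c_i$ and nonzero real polynomials $p_i$ has at most $\sum_i(\deg p_i+1)-1$ real zeros, counted with multiplicity [16, Part V]. Thus $G$ has at most five.

We have $G(a)=\big(\frac{\ln2}2-\frac13\big)a^3+O(a^4)$ and $G(-a)=-2^{-a}G(a)$. So $G$ is positive just to the right of zero and has at most one positive zero. Therefore $f$ first increases and then decreases to zero, which gives $f\ge0$. □

For integers $k\le k'$, put $W(k,k')=\sum_{j=k}^{k'}2^{-\lambda\rho(j)}$. Choosing the displacement $j\in[k,k']$ with probability $2^{-\lambda\rho(j)}/W(k,k')$ gives score $\log_2W(k,k')$.

**Lemma 4.** For every log-concave histogram $P$ and every $\lambda>0$, some shaped boundary-bin mapping has score at least $\Lambda_\lambda(P)$.

**Proof.** For $-B\le j<B$, define an increasing bijection $\varphi_j$ of $[0,1]$ by
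$$(1-t)v_j+tv_{j+1}=v_j^{1-\varphi_j(t)}\,v_{j+1}^{\varphi_j(t)} .$$
Choose independent uniform $\theta_j\in(0,1)$ and set $\kappa(j+t)=j+\mathbf 1[\theta_j<\varphi_j(t)]$. The random function $\kappa$ is non-decreasing and fixes the integers. We claim that
$$\mathbb E\log_2W(\kappa(s),\kappa(s'))\ge\ln U(s,s')\qquad\text{for }s\le s'.\tag{5}$$
Applying $\kappa$ to a maximizer in Lemma 2 then gives a mapping whose expected score is at least $\Lambda_\lambda(P)$, which proves the lemma.

We prove (5) by induction on the number of integers strictly between $s$ and $s'$. In the base case, $s=j+t$ and $s'=j+t'$ with $0\le t\le t'\le1$. By the symmetry $(s,s')\mapsto(-s',-s)$, we may assume $j\ge0$. Put $a=a_j>0$, $\varphi=\varphi_j$ and $M(t)=1-t+te^{-a}=e^{-a\varphi(t)}$. After subtracting $\ln v_j-a\varphi(t)$ from both sides, (5) becomes
$$(\varphi(t')-\varphi(t))\log_2(1+2^{-a})\ge\ln\Big(1+\frac{(t'-t)e^{-a}}{M(t)}\Big).$$
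Since $\ln u\ge1-1/u$, we have
$$(\varphi(t')-\varphi(t))\frac a{e^a-1}=\frac{\ln(M(t)/M(t'))}{e^a-1}\ge\frac{(t'-t)e^{-a}}{M(t)}.\tag{6}$$
Lemma 3 and $\ln(1+u)\le u$ finish the base case.

Now let $n$ be an integer with $s<n<s'$, and put
$$L=\log_2\frac{W(\kappa(s),n)}{W(n,n)},\quad L'=\log_2\frac{W(n,\kappa(s'))}{W(n,n)},\quad \ell=\ln\frac{U(s,n)}{v_n},\quad \ell'=\ln\frac{U(n,s')}{v_n}.$$
All four are non-negative, and $L$ and $L'$ are independent. Since $\log_2W(n,n)=\ln v_n$, induction gives $\mathbb EL\ge\ell$ and $\mathbb EL'\ge\ell'$. The function $\log_2(2^L+2^{L'}-1)$ is increasing and convex in each non-negative variable separately. Two applications of Jensen's inequality give
$$\mathbb E\log_2(2^L+2^{L'}-1)\ge\log_2(2^\ell+2^{\ell'}-1)\ge\ln(e^\ell+e^{\ell'}-1).$$
The last step uses $(u+u'-1)^p\ge u^p+u'^p-1$ for $u,u'\ge1$ and $p=1/\ln2>1$. Adding $\ln v_n$ to both sides gives (5). □

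For $\pm1$ changes, we can also dispense with shaping. Let $\eta(\lambda)=(2/\lambda)\tanh(\lambda/2)\le1$.

**Lemma 5.** Let $B=1$ and $\rho(\pm1)=1$. For every log-concave histogram $P$ and every $\lambda>0$, some plain boundary-bin mapping satisfies
$$\text{payload}/\eta(\lambda)-\lambda\cdot\text{distortion}\ge\Lambda_\lambda(P).$$

**Proof.** Use the same rounding, and put $\gamma=\lambda/(e^\lambda-1)\le1$, so that $1/\eta=\gamma+\lambda/2$. In the displayed objective, a forced displacement $j$ has value $\ln v_j$, and a uniform choice from $\{0,1\}$ or $\{-1,0\}$ has value $\gamma$. Hence (6) settles the analogue of (5) unless $s<0<s'$.

A uniform choice from $\{-1,0,1\}$ has value
$$\gamma_3=(\gamma+\lambda/2)\log_23-2\lambda/3\ge3\gamma/2+\lambda/12.$$
Since $\eta\le1$, we have $\lambda\ge2(1-\gamma)$. Thus $2\gamma-\gamma_3\le\frac23\gamma-\frac16\le\frac23\gamma^2$.

For $s<0<s'$, put $p=\varphi_0(-s)$, $p'=\varphi_0(s')$ and $u=(p+p')\gamma\le2$. The expected value is
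$$u-pp'(2\gamma-\gamma_3)\ge u-u^2/6\ge\ln(1+u).$$
Finally, (6) with $t=0$ gives $1+u\ge1+(s'-s)e^{-\lambda}=U(s,s')$. □

Combining these lemmas with Theorem 1, we obtain the main result.

**Theorem 2.** Suppose that every conditional histogram $P_i^x$ is log-concave, and let $D>0$.

(a) If the pixels are independent, some shaped MHM scheme has distortion at most $D$ and payload at least $(\ln2)C(D)$.

(b) If the cover is a grid field, some shaped one-layer MHM scheme has distortion at most $D/2$ and payload at least $\frac12(\ln2)C(D)$.

(c) If $B=1$ and $\rho(\pm1)=1$, both statements hold for plain mappings with $(\ln2)C(D)$ replaced by
$$2D\tanh\frac{(\ln2)C(D)}{2D}.$$

**Proof.** Assign a mapping to each conditional histogram, and sum the expected payloads and distortions over all pixels. By Lemma 4 and Theorem 1, the best total score is at least
$$\sum_i\mathbb E\,\Lambda_\lambda(P_i^X)\ge\Lambda_\lambda(P).$$
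By (1) and (2), some mixture of assignments has total distortion at most $D$ and total payload at least $(\ln2)C(D)$.

In (a), the histograms do not depend on the context, so all mappings can be applied at once. In (b), each histogram depends only on pixels of the opposite checkerboard color. Let the key choose one color uniformly, and apply the mappings to that color. This is an MHM layer, and both totals are halved.

For (c), put $c=(\ln2)C(D)$, and let $V_\mu$ be the best total plain score with multiplier $\mu$. If $\mu\ge2$, then $V_\mu+\mu D\ge2D$. Otherwise $\mu=\lambda\eta(\lambda)$ for some $\lambda>0$, and Lemma 5 and Theorem 1 give
$$V_\mu+\mu D\ge\eta(\lambda)\big(\Lambda_\lambda(P)+\lambda D\big)\ge\eta(\lambda)\max\{c,\lambda D\}.$$
Since $\eta(\lambda)$ decreases and $\lambda\eta(\lambda)$ increases, the right side is smallest at $\lambda=c/D$. There it equals $2D\tanh(c/(2D))$. Apply (2) and continue as above. □

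**Remark 1.** For a given $\lambda$, the best shaped mapping is found by the recurrence
$$T[1,k]=0,\qquad T[x+1,k']=\max_{k\le k'}\big(T[x,k]+P(x)\log_2W(k,k')\big).$$
This takes $O(mB^2)$ operations per histogram. A prescribed distortion is met by mixing at most two assignments that are optimal for a common multiplier.

### 4.1 Two layers for flat histograms

In this subsection, we remove the factor $1/2$ when the histograms are flat. Fix $D_0>0$. All implied constants depend only on $B$, $\rho$ and $D_0$. We may assume that $h$ is small, since otherwise the error terms in Theorems 3 and 4 make those statements trivial. Put
$$\lambda_0=2Bh/D_0,\qquad\tau=\max\{4h,\lambda_0\rho(B)\}=O(h),\qquad w=\lceil h^{-1/2}\rceil .$$

Let $P$ be log-concave with support $\{1,\dots,m\}$, and let $0\le\lambda\le\lambda_0$. Extend $g$ by $-\infty$ for $x<1$ and by $+\infty$ for $x\ge m$. Define
$$b(a)=\min\{x:g(x)\ge a\},\qquad b_j=b(a_j),$$
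and let $(k_x)$ be as in Definition 2. Let $I_j$ be the window of $w$ consecutive integers starting at $\min\{b_j,\,b(\tau)-w+1\}$. Since $|a_j|\le\tau$, this window contains $b_j$. Finally, put
$$\Gamma_\lambda(P)=\sum_y\max_xP(x)v(y-x)-1,\qquad \Psi_\lambda(P)=\sum_jP(b_j)-\lambda\sum_xP(x)\rho(k_x).$$

**Lemma 6.** If $\max_xP(x)\le h$, then:

(i) $P(x)\ge P(b_j)-O(h^{3/2})$ for $x\in I_j$;

(ii) $0\le\Lambda_\lambda\le\Gamma_\lambda\le\Gamma_0\le2Bh$;

(iii) $\Gamma_\lambda\le\Psi_\lambda+O(h^2)$;

(iv) $\Psi_\lambda\le\Lambda_\lambda+O(h^{3/2})$.

**Proof.** (i) Each tail outside $[b(-\tau),b(\tau)]$ has mass at most $h/(e^\tau-1)\le1/4$. This interval therefore has at least $1/(2h)\ge w$ points, and it contains $I_j$. Consecutive probabilities in it differ by a factor of at most $e^\tau$. Thus $P(x)\ge e^{-\tau w}P(b_j)$ on $I_j$.

(ii) The bound $\Lambda_\lambda\le\Gamma_\lambda$ follows from Lemma 1 and $\ln u\le u-1$. Unimodality gives $\Gamma_0=2B\max_xP(x)$.

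(iii) Let $y=x+j$ with $k_x\le j\le k_{x+1}$. If $j>-B$, then $b_{j-1}\le x$, so $g(x)\ge a_{j-1}$. If $j<B$, then $b_j\ge x$, so $g(x-1)<a_j$. Thus $x$ is a local, and hence global, maximizer of the log-concave function $x'\mapsto P(x')v(y-x')$. It follows that
$$1+\Gamma_\lambda=\sum_xP(x)\sum_{j=k_x}^{k_{x+1}}v_j\le\sum_xP(x)\big(v_{k_x}+k_{x+1}-k_x\big)\le1+\Psi_\lambda+O(\lambda^2).$$

(iv) In Lemma 2, take $s_x=-B+\frac1w\sum_j|I_j\cap[1,x-1]|$. Outside the windows, $s_x=s_{x+1}=k_x$. Inside them, $\Delta_x=s_{x+1}-s_x\le2B/w$, and
$$\ln U(s_x,s_{x+1})\ge\ln(1+\Delta_x)-\lambda\rho(B)\ge(1-B/w)\Delta_x-\lambda\rho(B).$$
The windows have total mass $O(wh)$, and (i) gives $\sum_xP(x)\Delta_x\ge\sum_jP(b_j)-O(h^{3/2})$. Summing over $x$ proves (iv). □

**Theorem 3.** Let the cover be a convex gradient field whose one-pixel conditional probabilities are all at most $h$, and let $D\ge D_0N$. Some plain two-layer MHM scheme with key-dependent boundary bins has distortion at most $D$ and payload at least $(\ln2)C(D)-O(Nh^{3/2})$.

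**Proof.** By Theorem 1 and Lemma 6(ii),
$$(\ln2)C(D)\le2BhN\le\lambda_0D.\tag{7}$$
So in (2) it suffices to consider $\lambda\le\lambda_0$.

The formula for a conditional histogram makes sense for every integer vector $c$ of neighboring values, and so do the windows $I_j(c)$. If $\|c'-c\|_\infty\le B$, convexity of the potentials gives $g(x+B;c')\ge g(x;c)$, and likewise with $c$ and $c'$ exchanged. Hence $I_j(c')$ is a translate of $I_j(c)$ by at most $B$.

Embed in one color and then in the other. For a pixel whose current neighbors are $c'$, use fresh key values to choose its $j$th boundary bin uniformly from $I_j(c')$, independently for each $j$. The decoder undoes the layers in reverse order. By the chain rule, the payloads of the pixels add.

Fix a pixel $i$ with original neighbors $c$, and take $b_j$ and $k_x$ from the context $c$. Let $I_j^-$ and $I_j^+$ be $I_j(c)$ shortened and lengthened by $B$ at both ends. Condition on $X$ and $c'$, which leaves the key values of this pixel uniform.

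If $n$ chosen bins equal $X_i$, the payload is $\log_2(1+n)\ge n-\binom n2$. If $X_i\notin\bigcup_jI_j^+$, the displacement is $k_{X_i}$. The conditional expected score is therefore at least
$$\frac1w\sum_j\mathbf 1[X_i\in I_j^-]-\lambda\rho(k_{X_i})-\Big(\frac{2B^2}{w^2}+\lambda\rho(B)\Big)\mathbf 1\Big[X_i\in\bigcup_jI_j^+\Big].$$
This expression depends only on $X_i$ and $c$. By Lemma 6(i), its mean given $c$ is at least $\Psi_\lambda(P_i^X)-O(h^{3/2})$. Lemma 6(ii), (iii) and Theorem 1 now bound the total score below by $\Lambda_\lambda(P)-O(Nh^{3/2})$. Only finitely many schemes arise as $\lambda$ varies, so (1) and (2) complete the proof. □

### 4.2 Optimality of the constant

A *block mapping of dimension $d$* partitions the pixels into blocks of size at most $d$. For each block, it assigns pairwise disjoint nonempty sets $F(x)$ of admissible marked values to the possible block values $x$, and replaces $x$ by an element of $F(x)$. The partition and the sets may depend on the key, and shaping is allowed. The case $d=2$ covers the mappings of pairwise expansion [7].

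**Theorem 4.** Let the pixels be independent with log-concave histograms whose probabilities are at most $h$. Let $dh\le1$ and $D\ge D_0N$. Every block mapping of dimension $d$ and distortion at most $D$ has payload at most
$$(\ln2)C(D)+O\big(N(h^{3/2}+dh^2)\big).$$

**Proof.** Let $\lambda$ attain the minimum in (1). Inequality (7) holds here too, so $\lambda\le\lambda_0$. Fix the key and a block $S$. For a block value $x$, put $n=|F(x)|$ and $\delta=\min_{y\in F(x)}\rho(y-x)$. Its contribution to the score is at most
$$\log_2n-\lambda\delta\le n-1-\lambda\delta\le\sum_{y\in F(x)}v(y-x)-1+(n-1)\lambda d\rho(B),$$
where we used $e^{-u}\ge1-u$.

The sets $F(x)$ are disjoint, and both $v$ and the law of the block are products. Writing $P_i$ for the law of $X_i$, the expected contribution is at most
$$\prod_{i\in S}\big(1+\Gamma_\lambda(P_i)\big)-1+\lambda d\rho(B)\Big(\prod_{i\in S}\big(1+\Gamma_0(P_i)\big)-1\Big).$$
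By Lemma 6, this is at most $\sum_{i\in S}\Lambda_\lambda(P_i)+O(|S|(h^{3/2}+dh^2))$. Product couplings show that $\sum_i\Lambda_\lambda(P_i)\le\Lambda_\lambda(P)$. Sum over the blocks, average over the key, and add $\lambda D$. □

**Remark 2.** Suppose that the histogram peaks are $\Omega(h)$ on average. Placing boundary bins at the modes in one layer and mixing with the identity shows that $C(D)=\Omega(Nh)$. The relative errors in Theorems 3 and 4 are then $O(\sqrt h)$ and $O(\sqrt h+dh)$. In particular, the constant in Theorem 2(a) cannot be improved by block mappings of any fixed dimension.

**Remark 3.** Log-concavity cannot simply be dropped. Take independent pixels on an even number $m$ of values, with probabilities alternating between $4/(3m)$ and $2/(3m)$. Equalizing adjacent pairs gives $C(\rho(1)N)>0.08N$. However, a block of $d$ pixels carries at most
$$\mathbb E(|F|-1)\le\Big(\frac4{3m}\Big)^d\big((m+2B)^d-m^d\big)$$
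bits, which tends to zero as $m\to\infty$ for fixed $d$ and $B$.

## 5. CONCLUDING

In this paper, we compared boundary bin selection with arbitrary reversible embedding. Conditional one-pixel histograms bound the payload of every scheme on every cover. When they are log-concave, shaped MHM attains the sharp fraction $\ln2$ of the Kalker–Willems bound for independent pixels, and at least half that fraction for grid fields. We leave open the best constant for two layers when the histograms are not flat, and the additional loss caused by estimating the histograms or merging contexts.

## REFERENCES

1. C.-L. Jhong and H.-L. Wu, "Efficient provably algorithms for boundary bin-pair selection problem," manuscript, 2020.
2. Z. Ni, Y.-Q. Shi, N. Ansari, and W. Su, "Reversible data hiding," *IEEE Trans. Circuits Syst. Video Technol.*, Vol. 16, 2006.
3. X. Li, W. Zhang, X. Gui, and B. Yang, "Efficient reversible data hiding based on multiple histograms modification," *IEEE Trans. Inf. Forensics Security*, Vol. 10, 2015.
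4. W. Qi, X. Li, T. Zhang, and Z. Guo, "Optimal reversible data hiding scheme based on multiple histograms modification," *IEEE Trans. Circuits Syst. Video Technol.*, Vol. 30, 2020.
5. B. Ou and Y. Zhao, "High capacity reversible data hiding based on multiple histograms modification," *IEEE Trans. Circuits Syst. Video Technol.*, Vol. 30, 2020.
6. V. Sachnev, H. J. Kim, J. Nam, S. Suresh, and Y.-Q. Shi, "Reversible watermarking algorithm using sorting and prediction," *IEEE Trans. Circuits Syst. Video Technol.*, Vol. 19, 2009.
7. B. Ou, X. Li, Y. Zhao, R. Ni, and Y.-Q. Shi, "Pairwise prediction-error expansion for efficient reversible data hiding," *IEEE Trans. Image Process.*, Vol. 22, 2013.
8. T. Kalker and F. M. J. Willems, "Capacity bounds and constructions for reversible data-hiding," *Proc. Int. Conf. Digital Signal Processing*, 2002.
9. S.-J. Lin and W.-H. Chung, "The scalar scheme for reversible information-embedding in gray-scale signals: Capacity evaluation and code constructions," *IEEE Trans. Inf. Forensics Security*, Vol. 7, 2012.
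10. W. Zhang, X. Hu, X. Li, and N. Yu, "Recursive histogram modification: Establishing equivalency between reversible data hiding and lossless data compression," *IEEE Trans. Image Process.*, Vol. 22, 2013.
11. N. Wang, C. Qin, and S.-J. Lin, "A novel reversible data hiding scheme based on asymmetric numeral systems," arXiv:2307.08190.
12. E. Eisenberg and D. Gale, "Consensus of subjective probabilities: The pari-mutuel method," *Ann. Math. Statist.*, Vol. 30, 1959.
13. V. I. Shmyrev, "An algorithm for finding equilibrium in the linear exchange model with fixed budgets," *J. Appl. Ind. Math.*, Vol. 3, 2009.
14. F. Aurenhammer, F. Hoffmann, and B. Aronov, "Minkowski-type theorems and least-squares clustering," *Algorithmica*, Vol. 20, 1998.
15. H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, Vol. 20, 1992.
16. G. Pólya and G. Szegő, *Problems and Theorems in Analysis II*, Springer, 1976.
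17. M. Madiman, J. Melbourne, and C. Roberto, "Four function theorems through optimal transport and entropic analogs," arXiv:2512.19003.
18. R. Cole and V. Gkatzelis, "Approximating the Nash social welfare with indivisible items," *Proc. ACM Symp. Theory of Computing*, 2015.

## A. From Payload to Message Bits

If a uniform $\ell$-bit message independent of $(X,K)$ can be recovered from $(Y,K)$, then $H_2(Y\mid X,K)\ge\ell$. Thus our upper bounds apply to message length.

Conversely, a scheme of payload $R$ can convey at least $R-2$ bits on average by arithmetic decoding of the message. Regard the message stream as a uniform point on the unit circle. Given $X$ and $K$, divide the circle into arcs of lengths $\Pr(Y=y\mid X,K)$. Rotate this division by an additional shared uniform key, and output the label of the arc containing the message.

The decoder recovers $X$ and hence this arc. Given $(X,K,Y)$, the arc has a fixed length $p$ and a uniform position. It determines the first $t$ message bits with probability at least $1-2^tp$. Write $\log_2(1/p)=n+u$ with $n$ an integer and $0\le u<1$. The expected number of recovered bits is at least
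$$\sum_{t=1}^n(1-2^tp)\ge n-2^{1-u}\ge\log_2(1/p)-2.$$
Averaging over $(X,K,Y)$ gives $R-2$.
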